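# Optimal iteration-complexity of first-order penalty methods for regular convex programming

Claude

*Autonomous unpublished manuscript*

**Abstract**

A first-order penalty method learns about the constraints of a conic convex program only through the penalty function and its gradient. We determine what this restriction costs on programs whose dual function grows quadratically, the classical setting for the method of multipliers. A warm-started quadratic penalty method finds an $\epsilon$-feasible, $\epsilon$-optimal point in $\mathcal O(\epsilon^{-3/4})$ iterations, which improves the known $\mathcal O(\epsilon^{-1})$ bound. No deterministic method with the same information does better, even when the rows of the constraint matrix are arbitrarily close to orthonormal. Multiplier updates reduce the count to $\mathcal O(\epsilon^{-1/2}\log^2\epsilon^{-1})$, so the two kinds of methods are provably separated. The exponent $3/4$ is also optimal for near primal-dual solutions. For strongly convex objectives, the optimal complexity of penalty methods is $\Theta(\epsilon^{-1/4})$, while multiplier methods need only polylogarithmically many iterations.

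**Keywords:** Convex programming, quadratic penalty method, method of multipliers, lower complexity bound

**AMS subject classification:** 90C25, 90C60, 49M37

## 1 Introduction

We study the convex program

$$f^*:=\min\{f(x):\mathcal A(x)\in\mathcal K^*,\ x\in X\}.\tag{1}$$

Here $X\subseteq\Re^n$ is compact and convex, $f$ is convex with $L_f$-Lipschitz gradient on $X$, the map $\mathcal A:\Re^n\to\Re^m$ is affine, and $\mathcal K^*$ is the dual of a closed convex cone $\mathcal K$.

Lan and Monteiro [6] apply Nesterov's method [10] to the quadratic penalty function

$$\Psi_\rho(x):=f(x)+\frac\rho2\,\mathrm{dist}(\mathcal A(x),\mathcal K^*)^2$$

and obtain an $\epsilon$-feasible, $\epsilon$-optimal point in $\mathcal O(\epsilon^{-1})$ iterations. Later analyses of penalty methods include [7, 8], and the bound becomes $\mathcal O(\epsilon^{-1/2})$ when $f$ is strongly convex [7]. Without further assumptions, no first-order method improves on the order $\epsilon^{-1}$ [11]. Recent augmented Lagrangian methods attain the same order, up to logarithms [3, 13]. These worst-case bounds therefore do not distinguish penalty methods from multiplier methods.

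The classical argument for multipliers concerns regular problems. There the method of multipliers converges with $\rho$ bounded, whereas the penalty method needs $\rho\to\infty$ [2, 12]. But this compares two particular algorithms. Warm starts, extrapolation or quasi-Newton updates might close the gap using nothing but penalty gradients. We therefore ask: *on regular problems, what is the best complexity of any method that sees the constraints only through the penalty function?*

We answer this question when the dual function has quadratic growth.

- For convex $f$, the complexity is $\Theta(\epsilon^{-3/4})$ (Theorems 8 and 14). Up to logarithms, the same holds for primal-dual solutions (Theorem 10 and Corollary 15).
- For strongly convex $f$, it is $\Theta(\epsilon^{-1/4})$ (Theorem 9 and Corollary 16).
- With multiplier updates, the two primal bounds drop to $\mathcal O(\epsilon^{-1/2}\log^2\epsilon^{-1})$ and $\mathcal O(\log^2\epsilon^{-1})$ (Proposition 17).

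To our knowledge, both the upper and the lower bounds for penalty methods are new. The closest results come from homotopy smoothing. Xu et al. [16] beat $\epsilon^{-1}$ under a primal error bound, which we do not assume in the convex case. Wei et al. [14] obtain $\mathcal O(\epsilon^{-4/5}\log\epsilon^{-1})$ under dual quadratic growth for nonsmooth linearly constrained problems, with a method that updates multipliers.

Our algorithm is the sequential minimization scheme of Fiacco and McCormick [5], with a particular allocation of iterations among the subproblems. The increasing proximal weights in Subsection 4.2 are in the spirit of Allen-Zhu [1]. The lower bound uses the chain and rotation technique of [4, 9], with the links shared between two oracles as in [15]. Its new ingredient is a small shear of the constraint map, which stops the projection onto $\mathcal K^*$ from passing information along the chain.

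Section 2 states the assumptions and defines penalty methods, and Section 3 collects the tools. Section 4 proves the upper bounds. Section 5 proves the lower bounds and compares them with the method of multipliers.

### 1.1 Notation and terminology

All norms are Euclidean and logarithms are to base 2. We write $\Pi_C$ for the projection onto a closed convex set $C$, $\mathcal N_C$ for its normal cone, and $D_X>0$ for the diameter of $X$. The linear part of $\mathcal A$ is $\mathcal A_0\neq0$, and $\|\mathcal A\|:=\|\mathcal A_0\|$. The *residual* at $x$ is

$$r(x):=\mathcal A(x)-\Pi_{\mathcal K^*}(\mathcal A(x)).$$

It lies in $-\mathcal K$ and is orthogonal to $\Pi_{\mathcal K^*}(\mathcal A(x))$. The gradient $\nabla\Psi_\rho=\nabla f+\rho\mathcal A_0^*r$ is Lipschitz with constant $M_\rho:=L_f+\rho\|\mathcal A\|^2$.

## 2 Problem of interest

The dual function and the value function of (1) are

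$$d(\lambda):=\min_{x\in X}\{f(x)+\langle\lambda,\mathcal A(x)\rangle\},\qquad v(u):=\inf\{f(x):\mathcal A(x)+u\in\mathcal K^*,\ x\in X\}.$$

We always assume that (1) has a Lagrange multiplier, that is, some $\lambda^*\in-\mathcal K$ with $d(\lambda^*)=f^*$. The function $v$ is convex, and the multipliers are its subgradients at $0$. We call (1) *regular* if the following holds.

**Assumption 1** *There are $L_v,R_v>0$ such that*

$$v(u)\le f^*+\langle\lambda^*,u\rangle+\frac{L_v}2\|u\|^2\quad\text{whenever }\|u\|\le R_v.$$

By conjugacy, this amounts to local quadratic growth of $f^*-d$ on $-\mathcal K$ around $\lambda^*$. It requires neither a unique primal solution nor strict complementarity.

**Proposition 1** *Let $x^*$ solve (1). Suppose that $B$ is a linear map such that $x^*+Bu\in X$ and $\mathcal A(x^*+Bu)+u\in\mathcal K^*$ whenever $\|u\|\le R_v$. Then $\lambda^*=B^*\nabla f(x^*)$ is a Lagrange multiplier, and Assumption 1 holds for any positive $L_v\ge L_f\|B\|^2$.*

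*Proof.* For $\|u\|\le R_v$ we have

$$v(u)\le f(x^*+Bu)\le f^*+\langle B^*\nabla f(x^*),u\rangle+L_f\|B\|^2\|u\|^2/2.$$

Since $v$ is convex and $v(0)=f^*$, it is differentiable at $0$ with gradient $B^*\nabla f(x^*)$. ∎

Such a map $B$ exists if $\mathcal A_0$ is surjective and $x^*\in\operatorname{int}X$. It also exists if all constraints are linear equations and inequalities, and those active at $x^*$ are linearly independent.

We use the two notions of approximate solution from [6].

**Definition 1** *A point $x\in X$ is an $(\epsilon_p,\epsilon_o)$-primal solution if $\|r(x)\|\le\epsilon_p$ and $f(x)-f^*\le\epsilon_o$. A pair $(x,\lambda)\in X\times(-\mathcal K)$ is an $(\epsilon_p,\epsilon_d)$-primal-dual solution if $\|r(x)\|\le\epsilon_p$ and there is $g$ with $\|g\|\le\epsilon_d$ such that*

$$\langle\lambda,\Pi_{\mathcal K^*}(\mathcal A(x))\rangle=0,\qquad g\in\nabla f(x)+\mathcal A_0^*\lambda+\mathcal N_X(x).\tag{2}$$

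**Definition 2** *A penalty method is a deterministic algorithm that knows $X$, $\mathcal K$ and bounds on the problem constants, and accesses $f$ and $\mathcal A$ only through queries. A query at $x\in\Re^n$ returns $\mathcal A(x)$ and $\mathcal A_0^*r(x)$, together with $f(x)$ and $\nabla f(x)$ if these are defined. All other computation is free.*

The essential restriction is that $\mathcal A_0^*$ is applied only to residuals. The definition covers every deterministic first-order scheme for functions $f+\psi(\|r(\cdot)\|)$, with $\psi$ chosen adaptively. In particular, it covers the quadratic penalty methods of [6] and the Euclidean versions of the exact penalty methods there.

Call $(x,u)$ *admissible* if $x\in X$ and $\mathcal A(x)-u\in\mathcal K^*$. Admissible pairs form a convex set, which contains $(x,r(x))$ for every $x\in X$. Each admissible pair satisfies $\|r(x)\|\le\|u\|$ and $\langle\lambda,u\rangle\ge\langle\lambda,\mathcal A(x)\rangle$ for all $\lambda\in-\mathcal K$. Hence

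$$\Gamma(x,u):=f(x)+\langle\lambda^*,u\rangle-f^*\ \ge\ f(x)+\langle\lambda^*,\mathcal A(x)\rangle-f^*\ \ge\ 0.\tag{3}$$

**Definition 3** *Problem (1) is $(\delta,R)$-flat if every $u$ with $\|u\|\le R$ belongs to an admissible pair $(x,u)$ with $\Gamma(x,u)\le\delta$.*

The minimum of $\Gamma(x,u)$ over admissible $x$ is $v(-u)+\langle\lambda^*,u\rangle-f^*$. So a regular problem is $(\delta,R(\delta))$-flat for every $\delta>0$, where

$$R(\delta):=\min\{R_v,\sqrt{2\delta/L_v}\}.\tag{4}$$

## 3 Technical results

This section recalls what we need about Nesterov's method and then derives two consequences of flatness.

### 3.1 Nesterov's optimal method

Let $\phi$ be convex with $M$-Lipschitz gradient on $X$. An iteration of Nesterov's method costs one gradient and two projections onto $X$.

**Proposition 2** ([10, Theorem 2]) *Started at $\bar x\in X$ with prox-function $\|\cdot-\bar x\|^2/2$, $k$ iterations of Nesterov's method evaluate $\nabla\phi$ at points $w_1,\dots,w_k\in X$ and return $x^+\in X$ such that, for every $z\in X$,*

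$$\phi(x^+)\le\sum_{j=1}^k\omega_j\big[\phi(w_j)+\langle\nabla\phi(w_j),z-w_j\rangle\big]+\frac{2M\|z-\bar x\|^2}{k^2}\le\phi(z)+\frac{2M\|z-\bar x\|^2}{k^2},$$

*where $\omega_j:=2j/(k(k+1))$.*

It matters below that $z$ need not minimize $\phi$.

**Proposition 3** ([6, Theorem 8, Lemma 5(d), Proposition 4(b)]) *If $\phi$ is also $\mu$-strongly convex, the restarted method finds an $\epsilon$-minimizer of $\phi$ on $X$ within*

$$\big\lceil\sqrt{8M/\mu}\,\big\rceil\max\{1,\lceil\log(\mu D_X^2/(2\epsilon))\rceil\}$$

*iterations. One further projected gradient step gives $x\in X$ with $\mathrm{dist}(0,\nabla\phi(x)+\mathcal N_X(x))\le2\sqrt{2M\epsilon}$.*

### 3.2 Consequences of flatness

Throughout this subsection, (1) is $(\delta,R)$-flat. The first lemma shrinks a constraint violation without changing its direction.

**Lemma 4** *Let $(x,u)$ be admissible and let $\theta\in(0,1)$. There are an admissible pair $(\hat x,\hat u)$ with $\|\hat u\|\le R$ and $\Gamma(\hat x,\hat u)\le\delta$, and a scalar $\alpha\in[0,1]$ with $\alpha\le(1-\theta)\|u\|/R$, such that*

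$$(1-\alpha)(x,u)+\alpha(\hat x,\hat u)=(z,\theta u)\quad\text{for some }z\in X.$$

*Proof.* If $u=0$, take $\hat u=0$ and $\alpha=0$. Otherwise take $\hat u=-Ru/\|u\|$ and $\alpha=(1-\theta)\|u\|/(\|u\|+R)$. Flatness supplies $\hat x$. ∎

**Lemma 5** *Let $(x,\lambda)\in X\times(-\mathcal K)$ and $g$ satisfy (2), and define $h(y,u):=f(y)+\langle\lambda,u\rangle-\langle g,y\rangle$.*

*a) The pair $(x,r(x))$ minimizes $h$ over the admissible pairs.*

*b) If $\langle\lambda-\lambda^*,r(x)\rangle\ge-R\|\lambda-\lambda^*\|/2$, then $\|\lambda-\lambda^*\|\le2(\delta+\|g\|D_X)/R$.*

*Proof.* a) For admissible $(y,u)$, convexity and (2) give

$$f(y)+\langle\lambda,u\rangle\ge f(y)+\langle\lambda,\mathcal A(y)\rangle\ge f(x)+\langle\lambda,r(x)\rangle+\langle g,y-x\rangle.$$

b) Assume $\lambda\ne\lambda^*$. Let $u:=-R(\lambda-\lambda^*)/\|\lambda-\lambda^*\|$, and take an admissible $(y,u)$ with $\Gamma(y,u)\le\delta$. Then a) and (3) give

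$$\delta-R\|\lambda-\lambda^*\|\ \ge\ \langle\lambda-\lambda^*,r(x)\rangle-\|g\|D_X,$$

and the claim follows. ∎

## 4 The quadratic penalty method

Subsection 4.1 computes primal solutions by penalizing (1) itself. Subsection 4.2 computes primal-dual solutions by penalizing a sequence of perturbed problems.

### 4.1 Quadratic penalty method applied to the original problem

We allow a fixed multiplier estimate $\hat\lambda$, so that the analysis can be reused in Subsection 5.3. The penalty method is the case $\hat\lambda=0$. Define

$$\begin{aligned}\Psi_{\rho,\hat\lambda}(x)&:=\min_u\Big\{f(x)+\langle\hat\lambda,u\rangle+\frac\rho2\|u\|^2:(x,u)\text{ admissible}\Big\}\\&=f(x)+\frac\rho2\,\mathrm{dist}\big(\mathcal A(x)+\hat\lambda/\rho,\mathcal K^*\big)^2-\frac{\|\hat\lambda\|^2}{2\rho}.\end{aligned}$$

This function has an $M_\rho$-Lipschitz gradient, and $\Psi_{\rho,0}=\Psi_\rho$. With $\Delta:=\lambda^*-\hat\lambda$, completing the square gives

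$$G_\rho(x):=\Psi_{\rho,\hat\lambda}(x)-f^*+\frac{\|\Delta\|^2}{2\rho}=\min_u\Big\{\Gamma(x,u)+\frac{\|\rho u-\Delta\|^2}{2\rho}:(x,u)\text{ admissible}\Big\}.\tag{5}$$

Both minima are attained at the same vector, which we denote by $u_\rho(x)$.

**Continuation Scheme** (input: $\bar x\in X$, scalars $\delta,D>0$, integers $N,I\ge1$):

0) Set $\rho_0:=\delta N^2/(\|\mathcal A\|D)^2$. Obtain $x_0$ by $N$ iterations of Nesterov's method on $\Psi_{\rho_0,\hat\lambda}$, started at $\bar x$.

1) For $i=1,\dots,I$, set $\rho_i:=4^i\rho_0$. Obtain $x_i$ by $k_i:=\lceil N/i^2\rceil$ iterations on $\Psi_{\rho_i,\hat\lambda}$, started at $x_{i-1}$.

The scheme performs at most $3N+I$ iterations. The worse conditioned a subproblem is, the fewer iterations it receives.

**Proposition 6** *Let (1) be $(\delta,R)$-flat, and let $D$ be at least the diameter of $\{\bar x\}\cup X_\delta$, where*

$$X_\delta:=\{x\in X:f(x)+\langle\lambda^*,\mathcal A(x)\rangle\le f^*+100\delta\}.$$

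*Assume that*

$$N\ge\max\left\{D\sqrt{\frac{L_f}\delta},\ \ \|\mathcal A\|D\sqrt{\frac{2\|\Delta\|}{R\delta}},\ \ \frac{9I^2\|\mathcal A\|D}R\right\}.\tag{6}$$

*Then, for $1\le i\le I$,*

$$G_{\rho_i}(x_i)\le100\delta,\qquad\|u_{\rho_i}(x_i)\|\le2^{1-i}R.$$

*In particular $x_i\in X_\delta$. If $\hat\lambda=0$, then $x_i$ is a $(2^{1-i}R,\,100\delta)$-primal solution.*

*Proof.* Write $G_i:=G_{\rho_i}(x_i)$. Condition (6) implies

$$L_f\le\rho_0\|\mathcal A\|^2,\qquad\rho_0R\ge2\|\Delta\|,\qquad\rho_0R^2\ge81\delta,\qquad k_i\ge9\|\mathcal A\|D/R.\tag{7}$$

Flatness with $u=\Delta/\rho_0$, together with (5), gives $z\in X_\delta$ with $G_{\rho_0}(z)\le\delta$. Since $2M_{\rho_0}D^2/N^2\le4\delta$, Proposition 2 yields $G_0\le5\delta$.

Now let $i\ge1$ and assume $G_{i-1}\le100\delta$, so that $x_{i-1}\in X_\delta$ by (3). Put

$$\rho:=\rho_{i-1},\quad x:=x_{i-1},\quad u:=u_\rho(x),\quad Q:=\frac{\|\rho u-\Delta\|^2}{2\rho},\quad\beta:=\frac{\rho_0}\rho=4^{1-i}.$$

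Then $G_{i-1}=\Gamma(x,u)+Q$. Take $z$ and $\alpha$ from Lemma 4 with $\theta=1/4$. We have $\|z-x\|\le\alpha D$. Using the pair $(z,u/4)$ in (5), and the convexity of $\Gamma$, we get

$$G_{4\rho}(z)\le\Gamma(x,u)+\alpha\delta+Q/4.$$

Since $M_{4\rho}\le5\rho\|\mathcal A\|^2$, Proposition 2 gives

$$G_i\le G_{i-1}-\frac34Q+\alpha\delta+\frac{10\rho\|\mathcal A\|^2D^2\alpha^2}{k_i^2}.\tag{8}$$

By (7),

$$\alpha\le\frac{\|u\|}R\le\frac\beta2+\sqrt{\frac{2Q}{\rho R^2}}.$$

The arithmetic-geometric mean inequality and (7) then bound the last two terms of (8):

$$\alpha\delta\le\frac{\beta\delta}2+\frac Q4+\frac{2\delta^2}{\rho R^2}\le\frac Q4+\Big(\frac12+\frac2{81}\Big)\beta\delta,$$

$$\frac{10\rho\|\mathcal A\|^2D^2\alpha^2}{k_i^2}\le\frac{5\beta\rho_0\|\mathcal A\|^2D^2}{k_i^2}+\frac{40\|\mathcal A\|^2D^2}{R^2k_i^2}\,Q\le5i^4\beta\delta+\frac Q2.$$

The terms in $Q$ cancel, which leaves

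$$G_i\le G_{i-1}+\Big(\frac12+\frac2{81}+5i^4\Big)4^{1-i}\delta.$$

As $\sum_{i\ge1}i^44^{1-i}=1520/81$, these increments add up to less than $95\delta$. This proves $G_i\le100\delta$ by induction.

Next, (5) and (7) give

$$\|u_{\rho_i}(x_i)\|\le\frac{\|\Delta\|}{\rho_i}+\sqrt{\frac{200\delta}{\rho_i}}\le\frac{4^{-i}R}2+\frac{\sqrt{200}}9\,2^{-i}R\le2^{1-i}R.$$

Finally, if $\hat\lambda=0$, then $f(x_i)-f^*\le\Psi_{\rho_i}(x_i)-f^*\le G_i$. ∎

Condition (6) involves the unknown quantities $\|\lambda^*\|$ and $R$. Following the guess-and-check idea of [6], we double $N$ until a test succeeds. The test uses a lower bound on $f^*$ that step 0 provides at no extra cost.

**Lemma 7** *Run step 0 with $\hat\lambda=0$ and $D=D_X$. With $w_j$ and $\omega_j$ as in Proposition 2, set*

$$\ell:=\Psi_{\rho_0}(x_0)+\frac{\rho_0}2\sum_{j=1}^N\omega_j\|r(w_j)\|^2-\frac{2M_{\rho_0}D_X^2}{N^2}.$$

*Then $\ell\le f^*$. Under the hypotheses of Proposition 6, also $\ell\ge f^*-9\delta$.*

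*Proof.* Let $\bar\lambda:=\rho_0\sum_j\omega_jr(w_j)\in-\mathcal K$. Since $\langle r(w),\mathcal A(w)\rangle=\|r(w)\|^2$, the linearization of $\Psi_{\rho_0}$ at $w$, evaluated at $z$, is at most

$$f(z)+\rho_0\langle r(w),\mathcal A(z)\rangle-\rho_0\|r(w)\|^2/2.$$

Proposition 2 therefore gives $\ell\le d(\bar\lambda)\le f^*$.

For the second claim, let $s:=\langle\bar\lambda-\lambda^*,\lambda^*\rangle/\rho_0$. By (5), the first term of $\ell$ is at least $f^*-\|\lambda^*\|^2/(2\rho_0)$. The second term is at least $\|\bar\lambda\|^2/(2\rho_0)\ge\|\lambda^*\|^2/(2\rho_0)+s$. Hence $\ell\ge f^*+s-4\delta$.

By (7), flatness applies to $u:=2\lambda^*/\rho_0$. The resulting pair $(y,u)$ gives

$$\ell\le d(\bar\lambda)\le f(y)+\langle\bar\lambda,u\rangle\le f^*+\delta+2s.$$

Comparing the two bounds shows that $s\ge-5\delta$, so $\ell\ge f^*-9\delta$. ∎

**Search Procedure:**

1) Fix $\bar x\in X$, and set $\delta:=\epsilon_o/110$ and $N:=1$.

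2) Run the Continuation Scheme with $\hat\lambda=0$, $D=D_X$ and $I=\lfloor\sqrt N\rfloor$. **Stop** as soon as some $x_i$, $i\ge0$, satisfies $\|r(x_i)\|\le\epsilon_p$ and $f(x_i)\le\ell+\epsilon_o$.

3) Double $N$ and go to step 2.

**Theorem 8** *Let (1) be $(\epsilon_o/110,R)$-flat with $R\le\|\mathcal A\|D_X$, and let $I_*:=\max\{1,\lceil\log(2R/\epsilon_p)\rceil\}$. The Search Procedure returns an $(\epsilon_p,\epsilon_o)$-primal solution within*

$$\mathcal O\left(D_X\sqrt{\frac{L_f}{\epsilon_o}}+\|\mathcal A\|D_X\left[\sqrt{\frac{\|\lambda^*\|}{R\,\epsilon_o}}+\frac{I_*^2}R\right]\right)\tag{9}$$

*iterations. If (1) is regular and $\epsilon_o\le55L_v\min\{R_v,\|\mathcal A\|D_X\}^2$, one may take $R=\sqrt{\epsilon_o/(55L_v)}$, and the bound becomes*

$$\mathcal O\left(D_X\sqrt{\frac{L_f}{\epsilon_o}}+\|\mathcal A\|D_X\left[\frac{\|\lambda^*\|^{1/2}L_v^{1/4}}{\epsilon_o^{3/4}}+I_*^2\sqrt{\frac{L_v}{\epsilon_o}}\right]\right).\tag{10}$$

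*Proof.* Any output is correct, because $\ell\le f^*$. Let $N_*$ be the right side of (6) for $D=D_X$, $\Delta=\lambda^*$ and $I=I_*$. Then $N_*\ge9I_*^2$, so a run with $N\ge N_*$ reaches stage $I_*$ unless it stops earlier. At that stage, Proposition 6 and Lemma 7 give

$$\|r(x_{I_*})\|\le\epsilon_p,\qquad f(x_{I_*})\le\ell+109\delta,$$

so the test succeeds. Each run costs at most $4N$ iterations, so the total is at most $16N_*$. This proves (9), and (10) follows from (4). ∎

Theorem 8 calls for three comments.

First, for $\epsilon_p=\epsilon_o=\epsilon$, the bound (10) is $\mathcal O(\epsilon^{-3/4})$. Most of the work is done with $\rho$ of order $\epsilon^{-1/2}$, although the minimizer of such a subproblem may violate the constraints by about $\sqrt\epsilon$. The later stages remove this violation cheaply, because each can be compared with a nearby point $z$.

Second, the procedure needs none of $\|\lambda^*\|$, $L_v$ and $R_v$, and it loses nothing on irregular problems. Once $N\ge D_X\sqrt{L_f/\delta}$, the point $x_0$ is a $4\delta$-minimizer of $\Psi_{\rho_0}$ with $f(x_0)\le\ell+4\delta$. By [6, Proposition 13], it satisfies $\|r(x_0)\|\le2\|\lambda^*\|/\rho_0+\sqrt{8\delta/\rho_0}$. So the bound of [6, Theorem 15] also holds, up to a constant.

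Third, if the multiplier is merely unique, then $v$ is differentiable at $0$. We may then choose $R$ with $R/\epsilon\to\infty$, and (9) is $o(\epsilon^{-1})$.

We next treat strongly convex objectives by restarting the scheme.

**Theorem 9** *Let (1) be regular and let $f$ be $\mu$-strongly convex. Given $\mu$, $L_v$, $R_v$, a bound $t\ge\|\lambda^*\|$ and tolerances $\epsilon_p,\epsilon_o\le1/2$, a penalty method finds an $(\epsilon_p,\epsilon_o)$-primal solution within*

$$\mathcal O\left(\|\mathcal A\|\sqrt{\frac t\mu}\left(\frac{L_v}{\epsilon_o}\right)^{1/4}+C\log^2\frac1{\epsilon_p\epsilon_o}\right)$$

*iterations, where $C$ depends on the problem constants but not on the tolerances.*

*Proof.* Let $\delta_j:=4^j\epsilon_o/100$ and $R_j:=R(\delta_j)$. Let $J\ge0$ be the least integer with $\delta_J\ge\mu D_X^2$. For $j=J,\dots,0$, run the Continuation Scheme from the previous output, with

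$$\hat\lambda=0,\qquad\delta=\delta_j,\qquad D=43\sqrt{\delta_j/\mu}.$$

Use $I=1$ if $j\ge1$, and $I=\max\{1,\lceil\log(2R_0/\epsilon_p)\rceil\}$ if $j=0$. Take the least $N$ allowed by (6) with $R=R_j$ and with $t$ in place of $\|\Delta\|$.

By strong convexity of the Lagrangian, $X_\delta$ lies within distance $\sqrt{200\delta/\mu}$ of the optimal solution. A run with $j<J$ starts in $X_{4\delta_j}$, so its value of $D$ is valid in Proposition 6. For $j=J$ it is valid because $D\ge D_X$. Hence the last output is an $(\epsilon_p,\epsilon_o)$-primal solution.

Run $j$ costs

$$\mathcal O\left(\sqrt{\frac{L_f}\mu}+\|\mathcal A\|\sqrt{\frac t{\mu R_j}}+I^2\Big(1+\frac{\|\mathcal A\|\sqrt{\delta_j/\mu}}{R_j}\Big)\right)$$

iterations. By (4), the ratios $\sqrt{\delta_j}/R_j$ are bounded independently of the tolerances, and

$$\sum_{j=0}^JR_j^{-1/2}\le(J+1)R_v^{-1/2}+\mathcal O\big((L_v/\epsilon_o)^{1/4}\big).$$

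Summing the costs proves the theorem. ∎

### 4.2 Quadratic penalty method applied to perturbed problems

For primal-dual solutions, [6] adds one quadratic perturbation to $f$ and obtains $\mathcal O(\epsilon^{-1}\log\epsilon^{-1})$ iterations. We instead recenter the perturbation at every stage and let its weight grow with $\rho$.

**Theorem 10** *Let (1) be $(\delta,R)$-flat with $\delta:=\epsilon_dD_X$, and let $t\ge\max\{\|\lambda^*\|,4\delta/R\}$. Put*

$$I:=\max\{1,\lceil\log(R/\epsilon_p)\rceil\},\qquad\chi:=1+\frac{30ID_X}{\epsilon_d}\Big(L_f+\frac{2t\|\mathcal A\|^2}R\Big).$$

*Given $t$ and $R$, a penalty method finds an $(\epsilon_p,\epsilon_d)$-primal-dual solution within $\mathcal O\big(I\sqrt\chi\,(I+\log\chi)\big)$ iterations. For regular problems, this is $\mathcal O(\epsilon_d^{-3/4})$ up to factors logarithmic in the two tolerances.*

*Proof.* Set

$$\tau:=\frac{\epsilon_d}{30I},\qquad\rho_i:=\frac{2^{i+1}t}R,\qquad\gamma_i:=\frac{2^i\tau}{D_X},$$

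and choose any $x_{-1}\in X$. For $i=0,\dots,I$, apply Proposition 3 to $\Psi_{\rho_i}+\gamma_i\|\cdot-x_{i-1}\|^2/2$ to obtain $x_i\in X$ and

$$g_i\in\nabla\Psi_{\rho_i}(x_i)+\mathcal N_X(x_i)\quad\text{with}\quad\|g_i+\gamma_i(x_i-x_{i-1})\|\le\tau.\tag{11}$$

The condition number is at most $\chi$, and the argument of the logarithm in Proposition 3 is at most $4^{i+1}\chi$. This gives the iteration count.

The pair $(x_i,\lambda_i)$ with $\lambda_i:=\rho_ir(x_i)$ satisfies (2) with $g=g_i$. We show by induction that

$$\|g_i\|^2\le4\tau^2+i(20\tau\epsilon_d+4\tau^2).\tag{12}$$

The right side is at most $\epsilon_d^2$ for $i\le I$. The case $i=0$ follows from (11).

Suppose that (12) holds for $i$. We have

$$\langle\lambda_i-\lambda^*,r(x_i)\rangle\ge\langle\lambda_i-\lambda^*,\lambda^*\rangle/\rho_i\ge-R\|\lambda_i-\lambda^*\|/2.$$

Lemma 5(b) therefore gives

$$\|\lambda_i-\lambda^*\|\le4\delta/R,\qquad\|r(x_i)\|\le2t/\rho_i=2^{-i}R.\tag{13}$$

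If $i<I$, apply Lemma 4 to $(x_i,r(x_i))$ with $\theta=1/2$, so that $\alpha\le2^{-i-1}$. Let $h$ be the function of Lemma 5 for $(x_i,\lambda_i,g_i)$, with minimum value $h^*=h(x_i,r(x_i))$. By (3) and (13),

$$h(\hat x,\hat u)-h^*\le\delta+\langle\lambda_i-\lambda^*,\hat u-r(x_i)\rangle+\|g_i\|D_X\le10\delta.$$

Hence $h(z,r(x_i)/2)\le h^*+10\alpha\delta$.

Write $\rho:=\rho_{i+1}$. The inequality $\rho\|u\|^2/2\ge\langle\lambda_i,u\rangle-\|\lambda_i\|^2/(2\rho)$ holds for all $u$, with equality at $u=r(x_i)/2$. Therefore

$$\Psi_\rho(z)-\langle g_i,z\rangle\le h^*+10\alpha\delta-\frac{\|\lambda_i\|^2}{2\rho}\le\Psi_\rho(x_{i+1})-\langle g_i,x_{i+1}\rangle+10\alpha\delta.$$

Combining this with the subgradient inequality for $g_{i+1}$ gives

$$\langle g_{i+1}-g_i,\,z-x_{i+1}\rangle\le10\alpha\delta.$$

We have $\gamma_{i+1}\alpha\le\tau/D_X$. So (11) shows that $\gamma_{i+1}(z-x_{i+1})$ is within $2\tau$ of $g_{i+1}$. Multiplying the last inequality by $\gamma_{i+1}$, we obtain

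$$\langle g_{i+1}-g_i,\,g_{i+1}\rangle\le10\tau\epsilon_d+2\tau\|g_{i+1}-g_i\|.$$

The left side equals $(\|g_{i+1}\|^2-\|g_i\|^2+\|g_{i+1}-g_i\|^2)/2$. It follows that $\|g_{i+1}\|^2\le\|g_i\|^2+20\tau\epsilon_d+4\tau^2$, which completes the induction.

By (12) and (13) with $i=I$, the pair $(x_I,\lambda_I)$ is an $(\epsilon_p,\epsilon_d)$-primal-dual solution. The last claim follows by taking $R=R(\delta)$. ∎

## 5 Lower bounds for penalty methods

We construct a family of regular problems in Subsection 5.1 and derive the lower bounds in Subsection 5.2. Subsection 5.3 shows that multiplier methods escape these bounds.

### 5.1 A sheared chain

Fix $L,t,D>0$, $\eta\in(0,1]$ and integers $b\ge1$, $q\ge2$. Put

$$T:=bq,\qquad\sigma:=\frac D{7\sqrt T},\qquad\kappa:=\frac\eta{3q\sqrt T}.$$

Split $\{1,\dots,T\}$ into $b$ consecutive blocks of length $q$, and let $\pi(j):=(j-1)\bmod q$ be the position of $j$ in its block. Let $c_j:=q^{-1/2}$ if $\pi(j)\in\{0,q-1\}$, and $c_j:=1$ otherwise.

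For $(z,s)\in\Re^T\times\Re$, write $y_j:=c_jz_j$ and $y_0:=\sigma$. Define

$$F(z,s):=ts+\frac{Lq}4\sum_{\pi(j)=0}(y_{j-1}-y_j)^2,\qquad\varphi(z):=\kappa\sum_{\pi(j)>0}\max\{0,\,y_{j-1}-y_j\}.$$

We will minimize $F$ subject to $s\ge\varphi(z)$. The objective links consecutive blocks, and the constraint links the coordinates within each block. The quadratic terms of $F$ involve disjoint sets of variables, so $\nabla F$ is $L$-Lipschitz.

For $\pi(j)>0$ we have $y_{j-1}-y_j=\langle a_j,z\rangle$, where $a_j:=c_{j-1}e_{j-1}-c_je_j$. Define $w\in\Re^T$ by $w_j:=-2\kappa\pi(j)/c_j$. Then

$$\langle a_j,w\rangle=2\kappa\ \text{ if }\pi(j)>0,\qquad\|w\|^2\le4\kappa^2b\Big(\frac{q^3}3+q^3\Big)\le\eta^2.\tag{14}$$

The shear $S(z,s):=(z+sw,s)$ therefore satisfies $\|S\|,\|S^{-1}\|\le1+\eta$. Define the polyhedral cone $\mathcal K$ by

$$\mathcal K^*:=S(\operatorname{epi}\varphi).$$

Let $X\subset\Re^{2T}\times\Re$ be a ball centered at $0$, of any diameter $D_X\ge D$. For a $2T\times T$ matrix $U$ with orthonormal columns, let $V(z,s):=(Uz,s)$. The instance $\mathcal P_U$ of (1) is

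$$f(x):=F(V^*x),\qquad\mathcal A(x):=SV^*x.$$

**Lemma 11** *The instance $\mathcal P_U$ has $f^*=0$, $L_f\le L$, $\|\lambda^*\|=t$, and an optimal solution of norm at most $D/4$. The map $\mathcal A$ is surjective, with singular values in $[(1+\eta)^{-1},1+\eta]$. Assumption 1 holds with $L_v=4L$ and $R_v=D_X/8$.*

*Proof.* Feasible points have $s\ge\varphi(z)\ge0$, and hence $f\ge0$. The value $0$ is attained at $x^*=V(z^*,0)$ with $z_j^*=\sigma/c_j$, and $\|x^*\|^2\le3T\sigma^2\le D^2/16$. The singular values of $\mathcal A$ are those of $S$.

Proposition 1 applies with $B:=-VS^{-1}$, since $\mathcal AB=-\mathrm{Id}$ and $\|B\|\le2$. It gives $\lambda^*=-(S^*)^{-1}(0,t)=(0,-t)$. ∎

Without the shear, one projection onto $\operatorname{epi}\varphi$ could move every coordinate of a block. The next lemma shows that the shear prevents this, however large the query is.

**Lemma 12** *Suppose that $z_j=0$ for all $j>k$, and let $r:=S(z,s)-\Pi_{\mathcal K^*}(S(z,s))$. Then the $\Re^T$-components of $\nabla F(z,s)$ and $S^*r$ vanish in all coordinates $j>k+1$.*

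*Proof.* The claim for $\nabla F$ is immediate. Write $\Pi_{\mathcal K^*}(S(z,s))=S(z',s')$ with $(z',s')\in\operatorname{epi}\varphi$. The vector $S^*r$ is normal to $\operatorname{epi}\varphi$ at $(z',s')$. Thus $S^*r=\nu(p,-1)$ for some $\nu\ge0$ and $p\in\partial\varphi(z')$, and we may assume that $\nu>0$. Here

$$p=\kappa\sum_{\pi(j)>0}\theta_ja_j,\qquad\theta_j\in[0,1],\qquad\theta_j=0\ \text{ if }\langle a_j,z'\rangle<0.$$

Solving for $r$ gives $r=\nu(p,\,-1-\langle w,p\rangle)$. Since $(z,s)-(z',s')=S^{-1}r$, we obtain

$$z'=z-\nu p-\nu(1+\langle w,p\rangle)\,w.$$

By (14), $\langle w,p\rangle\ge0$.

Suppose that $\theta_j>0$ for some $j\ge k+2$. Then $\langle a_j,z\rangle=0$. The inner product $\langle a_j,a_l\rangle$ is positive for $l=j$, at least $-1$ for $|l-j|=1$, and zero otherwise. Hence $\langle a_j,p\rangle>-2\kappa$, and (14) gives

$$\langle a_j,z'\rangle<2\kappa\nu-2\kappa\nu=0.$$

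This contradicts $\theta_j>0$. So $p$ is a combination of the $a_j$ with $j\le k+1$. ∎

**Lemma 13** *If $z_T=0$ and $\mathrm{dist}(S(z,s),\mathcal K^*)\le\epsilon_p$, then*

$$F(z,s)+2t\epsilon_p\ge\min\left\{\frac{\eta tD}{42\,q^2b},\ \frac{LD^2}{784\,b^2}\right\}.$$

*Proof.* Let $\Sigma_0$ and $\Sigma_1$ be the sums of $y_{j-1}-y_j$ over $\pi(j)=0$ and over $\pi(j)>0$, respectively. Since $y_T=0$, we have $\Sigma_0+\Sigma_1=\sigma$.

Suppose first that $\Sigma_0\ge\sigma/2$. The last coordinate is nonnegative on $\mathcal K^*$, so $s\ge-\epsilon_p$. The Cauchy-Schwarz inequality then gives

$$F(z,s)+t\epsilon_p\ge\frac{Lq\sigma^2}{16b}=\frac{LD^2}{784b^2}.$$

Otherwise $\Sigma_1\ge\sigma/2$. Let $\bar p:=\kappa\sum_{\pi(j)>0}a_j$. This sum telescopes within each block, so $\|\bar p\|=\kappa\sqrt{2b/q}\le1/8$. The vector $\lambda:=(\bar p,-1-\langle w,\bar p\rangle)$ has norm at most $2$ and satisfies $S^*\lambda=(\bar p,-1)$. It lies in $-\mathcal K$, because $\langle\bar p,\cdot\rangle\le\varphi$. Hence

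$$\kappa\Sigma_1-s=\langle\lambda,S(z,s)\rangle\le2\epsilon_p.$$

Therefore $F(z,s)+2t\epsilon_p\ge t\kappa\sigma/2=\eta tD/(42q^2b)$. ∎

### 5.2 Complexity of penalty methods

**Theorem 14** *Let $L,t,D>0$ and $\eta\in(0,1]$, and suppose that*

$$\epsilon:=\epsilon_o+2t\epsilon_p\le\min\Big\{\frac{LD^2}{841},\ \frac{\eta^2t^2}{36L}\Big\}.$$

*For suitable $b$ and $q$, every penalty method that finds an $(\epsilon_p,\epsilon_o)$-primal solution of each $\mathcal P_U$ makes at least*

$$\frac{D\sqrt{\eta t}\,L^{1/4}}{100\,\epsilon^{3/4}}\tag{15}$$

*queries on one of these instances.*

*Proof.* Take

$$b:=\Big\lfloor\frac D{29}\sqrt{\frac L\epsilon}\Big\rfloor,\qquad q:=\Big\lfloor\sqrt{\frac{\eta tD}{43\,b\,\epsilon}}\Big\rfloor.$$

The assumption on $\epsilon$ gives $b\ge1$ and $q\ge2$, and the minimum in Lemma 13 exceeds $\epsilon$. Also $T\ge\frac12\sqrt{\eta tDb/(43\epsilon)}$ and $b\ge\frac D{58}\sqrt{L/\epsilon}$, so $T$ is at least (15).

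Suppose that a method always makes fewer than $T$ queries. By adding dummy queries, we may regard its output as query number $T$. We choose the columns of $U$ as the method runs. When the $k$-th query $(\zeta^k,s^k)$ arrives, take a unit vector $U_k\in\Re^{2T}$ orthogonal to $\zeta^1,\dots,\zeta^k$ and to $U_1,\dots,U_{k-1}$.

All later columns are also orthogonal to $\zeta^k$. So $U^*\zeta^k$ vanishes in the coordinates $j\ge k$ and is already determined. By Lemma 12, the whole answer to the query depends only on $U_1,\dots,U_k$. The answers are therefore consistent with the final instance $\mathcal P_U$.

The output satisfies $(U^*\zeta^T)_T=0$. By Lemma 13, it is not an $(\epsilon_p,\epsilon_o)$-primal solution. ∎

For $\eta=1$, $D_X=D$ and $\epsilon_p=\epsilon_o/t$, the bounds (10) and (15) agree up to an absolute constant throughout the range of Theorem 14. To see this, put $\xi:=t/\sqrt{L\epsilon}\ge6$. Then (15) has order $D\sqrt{L/\epsilon}\,\sqrt\xi$. With the constants of Lemma 11, (10) has order $D\sqrt{L/\epsilon}\,(1+\sqrt\xi+\log^2\xi)$.

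**Corollary 15** *Fix $L,t,\eta$ and $D=D_X$. As $\epsilon\to0$, penalty methods need $\Omega(\epsilon^{-3/4})$ queries to find $(\epsilon,\epsilon)$-primal-dual solutions of problems with the constants of Lemma 11.*

*Proof.* Let $(x,\lambda)$ be such a solution, and put $\delta:=\epsilon D$ and $R:=R(\delta)$. For small $\epsilon$ we have $\epsilon\le R/2$, so Lemma 5(b) gives $\|\lambda\|\le t+4\delta/R$. Comparing with the pair $(x^*,0)$ in Lemma 5(a) gives

$$f(x)-f^*\le\epsilon D+\|\lambda\|\epsilon\le(3D+t)\epsilon.$$

Now apply Theorem 14. ∎

**Corollary 16** *Let $L\ge53\mu$ and*

$$\epsilon:=\epsilon_o+2t\epsilon_p\le\min\{\eta^2t^2/(72L),\ \mu D_X^2/32\}.$$

*Consider problems with $\mu$-strongly convex $f$, with $L_f\le2L$, $\|\lambda^*\|\le3t$, $L_v=8L$, $R_v=D_X/8$, and with $\mathcal A$ as in Lemma 11. In the worst case, a penalty method needs at least*

$$\frac1{30}\sqrt{\frac{\eta t}\mu}\Big(\frac L\epsilon\Big)^{1/4}$$

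*queries to find an $(\epsilon_p,\epsilon_o)$-primal solution.*

*Proof.* Take $D:=\sqrt{32\epsilon/\mu}\le D_X$ and the instances of Theorem 14 for the tolerances $(\epsilon_p,\epsilon_o+\epsilon)$. Replace $f$ by $f_\mu:=f+\mu\|\cdot\|^2/2$. The new optimal value is at most $\mu D^2/32=\epsilon$.

We first check the constants. At the new optimal solution $x_\mu$, the term $ts$, the quadratic part of $F$ and the term $\mu\|x_\mu\|^2/2$ all lie in $[0,\epsilon]$. Hence $\|x_\mu\|\le D/4$ and

$$\|\nabla f_\mu(x_\mu)\|\le t+\sqrt{2L\epsilon}+\sqrt{2\mu\epsilon}\le4t/3.$$

Proposition 1, with the same $B$ as in Lemma 11, gives the stated constants.

A query to the perturbed problem can be answered with one query to $\mathcal P_U$. Moreover, an $(\epsilon_p,\epsilon_o)$-primal solution of the perturbed problem is an $(\epsilon_p,\epsilon_o+\epsilon)$-primal solution of $\mathcal P_U$. The result is therefore (15) with $2\epsilon$ in place of $\epsilon$. ∎

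For $\eta=1$ and $\epsilon_p=\epsilon_o/t$, this matches the leading term of Theorem 9.

### 5.3 Comparison with the method of multipliers

We now allow iterations on $\Psi_{\rho,\hat\lambda}$ with $\hat\lambda\neq0$. They cost the same as iterations on $\Psi_\rho$, but they apply $\mathcal A_0^*$ to a shifted residual. The contraction in the following proof is a quantitative form of the classical linear rate [2, 12].

**Proposition 17** *Let (1) be regular, with its constants and a bound $t\ge\|\lambda^*\|$, $t>0$, fixed and known. With multiplier updates, an $(\epsilon,\epsilon)$-primal solution can be found in $\mathcal O(\epsilon^{-1/2}\log^2\epsilon^{-1})$ iterations. If $f$ is strongly convex, $\mathcal O(\log^2\epsilon^{-1})$ iterations suffice.*

*Proof.* Let $\rho:=\max\{8L_v,t/R_v\}$, $t_j:=2^{-j}t$ and $\lambda_0:=0$. At step $j$, find $x_j$ that minimizes $\Psi_{\rho,\lambda_j}$ on $X$ to within $t_j^2/(16\rho)$. Then set $u_j:=u_\rho(x_j)$ and $\lambda_{j+1}:=\lambda_j+\rho u_j$.

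Suppose that $\|\lambda_j-\lambda^*\|\le t_j$. Assumption 1 and (5), with $u=(\lambda^*-\lambda_j)/\rho$, give $\min_XG_\rho\le L_vt_j^2/(2\rho^2)\le t_j^2/(16\rho)$. Hence

$$\Gamma(x_j,u_j)+\frac{\|\lambda_{j+1}-\lambda^*\|^2}{2\rho}\le\frac{t_j^2}{8\rho}.$$

In particular, $\|\lambda_{j+1}-\lambda^*\|\le t_{j+1}$ and $\|u_j\|\le2t_j/\rho$. Recall also that $f(x)-f^*\le\Gamma(x,u)+t\|u\|$ for admissible pairs.

If $f$ is strongly convex, step $j$ costs $\mathcal O(j+1)$ iterations by Proposition 3, and $\mathcal O(\log\epsilon^{-1})$ steps suffice.

In general, step $j$ costs $\mathcal O(2^j)$ iterations by Proposition 2. So $\mathcal O(\epsilon^{-1/2})$ iterations produce $\hat\lambda$ with $\|\hat\lambda-\lambda^*\|\le\sqrt\epsilon$. Apply Proposition 6 with this $\hat\lambda$, with $\delta=\epsilon/200$, $R=R(\delta)$ and $D=D_X$, and with the least $I\ge1$ such that $2^{1-I}R\le\epsilon/(1+2t)$. Condition (6) holds for some $N=\mathcal O(\epsilon^{-1/2}\log^2\epsilon^{-1})$, and the last point is an $(\epsilon,\epsilon)$-primal solution. ∎

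Together with Theorem 14 and Corollary 16, this shows that no deterministic use of penalty gradients can replace multiplier updates on all regular problems. The gap is polynomial for convex objectives and superpolynomial for strongly convex ones.

Two special cases show why the construction needs both a shear and a nontrivial cone. If $\mathcal K^*=\{0\}$, then $\nabla\Psi_{\rho,\hat\lambda}=\nabla\Psi_\rho+\mathcal A_0^*\hat\lambda$. If $\mathcal A_0\mathcal A_0^*=\mathrm{Id}$, then $\mathcal A(x)+\hat\lambda/\rho=\mathcal A(x+\mathcal A_0^*\hat\lambda/\rho)$. In either case the estimates $\hat\lambda$ are combinations of residuals, so a penalty method can simulate Proposition 17. Thus exactly orthonormal rows allow the exponent $1/2$, while every fixed distortion $\eta>0$ forces the exponent $3/4$.

As usual, the dimension of the hard instances grows with the accuracy. Their cone is polyhedral but is not an orthant. We have not determined the complexity for specific cones such as the orthant or the semidefinite cone, nor for randomized methods.
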